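\documentclass[12pt]{amsart}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{alg}[thm]{Scheme}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Closed networks in semi-Markov environment]
{An elementary proof of the fluid limit for large closed queueing
networks in semi-Markov environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{60K25, 60K30, 60F17}
\keywords{Closed queueing network; Random environment; Autonomous
service; Fluid limit; Maximum principle}

\begin{abstract}
The paper concerns a closed network of $N$ units, with one
infinite-server station and $k$ client stations with autonomous
service, in a semi-Markov environment. Abramov's main theorem on this
network describes the limit of the normalized queue-lengths by a
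recurrent scheme. Two examples show that the printed scheme needs two
corrections. We prove the corrected theorem for arbitrary initial
queues and any number of bottlenecks, assuming that the normalized
initial state converges and that the service instants obey the law of
large numbers. The convergence is in probability, uniformly on bounded
intervals up to any fixed number of changes of the environment. Apart
from the law of large numbers, the proof uses only calculus: a maximum
principle for one scalar function gives the convergence, and the sign
of one derivative shows that the scheme is finite.
\end{abstract}
\maketitle

\tableofcontents

\section{Introduction}

We study a network in which $N$ units circulate between a server
station and $k$ client stations. The server station has infinitely
many exponential servers. A client station releases one unit, if it
has one, at each point of a given point process. This mechanism is
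called autonomous service and goes back to Borovkov \cite{Bor}. The
service rate in the server station and the routing probabilities
depend on the state of a semi-Markov environment. The problem is to
find the limit of the queue-lengths divided by $N$.

For a constant environment, empty initial queues and one bottleneck,
the problem was solved by Kogan and Liptser \cite{KL} in the Markovian
case and by Abramov \cite{A00} for autonomous service. The general
case is the subject of Abramov's paper \cite{A06}. Its main result
(Theorem 6.1, which incorporates Theorem 5.4 and Scheme 5.5) says that
the limit consists of explicit pieces computed recurrently, and that
the absolutely non-bottleneck stations empty one after another and
stay empty until the environment changes. The derivation uses
Skorokhod reflection, the Doob--Meyer decomposition, the
Lenglart--Rebolledo inequality and a uniqueness theorem from
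\cite{KL}, and then treats a succession of special cases.

There is also a general theory of fluid limits for state-dependent and
time-dependent networks; see Krichagina \cite{Kr}, Mandelbaum and Pats
\cite{MP}, and Mandelbaum, Massey and Reiman \cite{MMR}. A proof for
closed Markovian networks of single-server and infinite-server
stations is given by Braverman, Dai, Liu and Ying
\cite[Appendix EC.1]{BDLY}. The shortest route known to us along
these lines is as follows. After showing that the random fluctuations
vanish, one writes the queues by means of the reflection map and uses
the Lipschitz property of that map. One constructs a solution of the
limit equation by successive approximations, and obtains convergence
from Gronwall's inequality. To reach the theorem of \cite{A06}, one
must then still solve the reflected equation.

The present paper has two aims. The first is a simpler proof, which
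needs no reflection map, no existence or uniqueness theorem, no
compactness and no Gronwall inequality. We write the limit down and
compare the network with it directly. Two observations about the
server station make this possible.

\smallskip
$\bullet$ Take two trajectories and integrate the difference of their
contents in the server station. At a running maximum of this integral,
its derivative is at most of the order of the noise. This bounds the
distance between the trajectories, and the bound is linear in time
while the environment is constant (Proposition \ref{compare}).

\smallskip
$\bullet$ In a constant environment, once the limiting content of the
server station stops increasing, it never increases again. Hence each
client station changes its regime at most three times, and one scheme
covers all initial states and all configurations of bottlenecks
(Proposition \ref{finite}).

\smallskip
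The devices used to exploit these observations are classical. Looking
back to the last instant at which a queue was empty is the argument
behind the formulas of Lindley \cite{Li} and Loynes \cite{Lo}.
Touching a graph by a straight line is standard in the theory of
differential inequalities \cite{W}. The use of time-changed Poisson
processes follows Kurtz \cite{Ku}. Summing the equations of the busy
stations and striking out stations one at a time is the idea of
\cite{A06}.

The second aim is to state the theorem correctly, because it is false
as printed. The formulas of \cite{A06} run at the wrong speed when the
queues are not empty. They also overlook that a bottleneck station may
become empty, and may fill again later. Theorem \ref{main} repairs
both points without restricting the rates or the initial state. If no
bottleneck station is struck out, its scheme is that of \cite{A06}
with the speed corrected.

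Section \ref{Model} defines the model. Section \ref{Queues} contains
the law of large numbers and the comparison of trajectories. Section
\ref{Constant} constructs the limit in a constant environment, and
Section \ref{Main} proves the main theorem. Section \ref{Discussion},
which is not part of the proof, compares the result with the original
formulation and gives the two counterexamples. Section
\ref{Conclusion} concludes the paper.

\section{Definition of the network and classification of client
stations}\label{Model}

\subsection{The environment and the network}
The environment $\mathcal E(t)$ does not depend on $N$. It takes
finitely or countably many values and is constant on the intervals
$[\sigma_m,\sigma_{m+1})$, where $0=\sigma_0<\sigma_1<\cdots$ are
random. No other property of a semi-Markov process is needed. In state
$\mathcal E$, each unit in the server station moves to client station
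$j$ at rate $\lambda_j(\mathcal E)\in[0,\infty)$. Put
$\lambda(\mathcal E)=\sum_j\lambda_j(\mathcal E)$.

Let $Q_{j,N}(t)$ be the queue-length in client station $j$, and write
\[
q_{j,N}(t)=\frac{Q_{j,N}(t)}N,\qquad
y_N(t)=1-\sum_{j=1}^kq_{j,N}(t).
\]
Thus $y_N(t)\in[0,1]$ is the fraction of units in the server station.
Let $A_{j,N}$ and $S_{j,N}$ count the arrivals and the service
instants at station $j$. They start at zero, are right-continuous and
have unit jumps. The network obeys the equations
\begin{align}
Q_{j,N}(t)&=Q_{j,N}(0)+A_{j,N}(t)
-\int_{(0,t]}\mathbb I\{Q_{j,N}(u-)>0\}\,\mathrm dS_{j,N}(u),
\label{Q}\\
A_{j,N}(t)&=\Pi_{j,N}\Big(N\int_0^t\lambda_j(\mathcal E(u))\,y_N(u)\,
\mathrm du\Big),\label{A}
\end{align}
where each $\Pi_{j,N}$ is a Poisson process of rate one. Equation
\eqref{A} expresses that the service times in the server station are
exponential; see also Remark \ref{construction}. We use no
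independence between the processes $\Pi_{j,N}$, $S_{j,N}$ and
$\mathcal E$.

Throughout the paper we assume that, for all $j$ and $t\ge0$,
\begin{equation}\label{H}
q_{j,N}(0)\to\beta_j,\qquad \frac{S_{j,N}(t)}N\to\mu_jt
\qquad\text{in probability as }N\to\infty,
\end{equation}
where $\beta_j\ge0$, $\sum_j\beta_j\le1$ and $\mu_j>0$. The second
limit is the form in which \cite[Section 4]{A06} uses its hypothesis
that the intervals between service instants are stationary and ergodic
with mean $(N\mu_j)^{-1}$. It follows from the ergodic theorem when
these intervals are obtained by dividing one such sequence by $N$.

\subsection{Classification of client stations}
We keep the terminology of \cite{A06}.

\begin{defn}
Station $j$ is \emph{absolutely non-bottleneck} in state $\mathcal E$
if $\lambda_j(\mathcal E)<\mu_j$, and \emph{absolutely bottleneck} in
that state if $\lambda_j(\mathcal E)\ge\mu_j$.
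\end{defn}

\section{Queue-length processes and their comparison}\label{Queues}

Over any interval, a queue grows by at least the number of arrivals
minus the number of service instants, and by exactly this amount if it
is never empty. The next definition records these two facts up to an
error.

\begin{defn}\label{path}
Fix rates $\lambda_1,\ldots,\lambda_k\ge0$ and $\epsilon\ge0$. Let
$f_1,\ldots,f_k$ be nonnegative right-continuous functions with left
limits on an interval, whose jumps have size at most $\epsilon$. For
$s\le t$ put
\[
R_j(s,t)=f_j(t)-f_j(s)
-\int_s^t\Big[\lambda_j\Big(1-\sum_{i=1}^kf_i(u)\Big)-\mu_j\Big]
\mathrm du.
\]
We call $f=(f_1,\ldots,f_k)$ an \emph{$\epsilon$-path} if
$R_j(s,t)\ge-\epsilon$ always, and $R_j(s,t)\le\epsilon$ whenever
$f_j>0$ throughout $(s,t)$.
\end{defn}

The only probabilistic step of the proof is the following.

\begin{prop}\label{noise}
Assume \eqref{H}, and fix $l\ge1$ and $T<\infty$. There are random
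variables $\epsilon_N\to0$ in probability such that, for each $m<l$,
the process $(q_{1,N},\ldots,q_{k,N})$ is an $\epsilon_N$-path on
$[\sigma_m\wedge T,\sigma_{m+1}\wedge T]$ for the rates
$\lambda_j(\mathcal E(\sigma_m))$.
\end{prop}

\begin{proof}
Put
\begin{gather*}
e_{j,N}(t)=\frac{A_{j,N}(t)-S_{j,N}(t)}N
-\int_0^t\big[\lambda_j(\mathcal E(u))\,y_N(u)-\mu_j\big]\mathrm du,\\
\epsilon_N=\frac1N+2\max_j\sup_{t\le\sigma_l\wedge T}|e_{j,N}(t)|.
\end{gather*}
We have $S_{j,N}(v)/N\to\mu_jv$ and $\Pi_{j,N}(Nv)/N\to v$ in
probability for each $v$. These functions of $v$ are nondecreasing, so
passing to a finite grid shows that the convergence is uniform on
every interval $[0,K]$. For $t\le\sigma_l\wedge T$, the integral in
\eqref{A} is at most
$V=\int_0^{\sigma_l\wedge T}\lambda(\mathcal E(u))\,\mathrm du$.
This variable does not depend on $N$, and $\mathbb P\{V>K\}\to0$ as
$K\to\infty$. Hence $\epsilon_N\to0$ in probability.

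The jumps of $q_{j,N}$ have size $1/N$. By \eqref{Q}, on each of the
stated intervals
\[
R_j(s,t)=e_{j,N}(t)-e_{j,N}(s)
+\frac1N\int_{(s,t]}\mathbb I\{Q_{j,N}(u-)=0\}\,\mathrm dS_{j,N}(u).
\]
The last term is nonnegative, and it vanishes if $Q_{j,N}\ge1$ on
$(s,t)$.
\end{proof}

\begin{rem}\label{construction}
In \cite{A06} the arrivals are built from $N$ Poisson processes, and
the argument of $\Pi_{j,N}$ in \eqref{A} appears as the compensator
$\widehat A_{j,N}$. That construction takes the form \eqref{A}, on an
enlarged probability space if necessary, by the random time change
theorem (see \cite{AH}, \cite{BN}). One may also keep it as it is.
Stop when $\int_0^t\lambda(\mathcal E(u))\,\mathrm du$ reaches $K$.
Doob's inequality gives
$\mathbb E\sup|A_{j,N}-\widehat A_{j,N}|^2\le4NK$ up to that time, and
again $\epsilon_N\to0$. Equation \eqref{A} is not used anywhere else.
\end{rem}

We now show that two $\epsilon$-paths which start close together stay
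close together.

\begin{prop}\label{compare}
Let $f$ and $g$ be $\epsilon$-paths on $[0,T]$ for the same rates,
with $|f_j(0)-g_j(0)|\le\epsilon$ for all $j$. Then
\[
|f_j(t)-g_j(t)|\le3\epsilon\,(1+2k\lambda_jt),
\qquad 0\le t\le T,\quad 1\le j\le k.
\]
\end{prop}

\begin{proof}
Put
\[
w(t)=\int_0^t\sum_{i=1}^k\big[f_i(u)-g_i(u)\big]\mathrm du,\qquad
\overline w(t)=\max_{u\le t}w(u).
\]
Fix $j$ and $t$. Let $s$ be the supremum of the zeros of $f_j$ in
$[0,t]$, or $s=0$ if there are none. Then $f_j>0$ on $(s,t)$. Also
$f_j(s)-g_j(s)\le\epsilon$, since either $s=0$ or one of $f_j(s)$,
$f_j(s-)$ is zero. The upper bound on $R_j(s,t)$ for $f$ and the lower
bound for $g$ give
$f_j(t)-g_j(t)\le3\epsilon+\lambda_j[w(s)-w(t)]$. Therefore
\begin{equation}\label{key}
f_j(t)-g_j(t)\le3\epsilon+\lambda_j\big[\overline w(t)-w(t)\big].
\end{equation}
The right side is continuous in $t$, so it bounds $f_j(t-)-g_j(t-)$ as
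well. Summing over $j$, we see that the left derivative of $w$ is at
most $3k\epsilon$ at every $t>0$ with $w(t)=\overline w(t)$.

Let $\eta>3k\epsilon$. If $w(t)-\eta t$ attained its maximum over
$[0,T]$ at a point $t>0$, then $w(t)-w(u)\ge\eta(t-u)$ for all
$u\le t$. So $w(t)=\overline w(t)$ and the left derivative at $t$
would be at least $\eta$, which is impossible. The maximum is thus at
$0$, and letting $\eta\downarrow3k\epsilon$ gives
$w(t)\le3k\epsilon t$. By symmetry, $|w(t)|\le3k\epsilon t$. Hence
$\overline w(t)-w(t)\le6k\epsilon t$. Insert this in \eqref{key}, and
exchange $f$ and $g$ for the opposite inequality.
\end{proof}

\section{Bottleneck analysis in a constant environment}
\label{Constant}

It remains to exhibit one $0$-path. In this section the rates
$\lambda_j\ge0$ and $\mu_j>0$ are fixed.

Suppose that the stations of a set $J$ work at full capacity and that
the others are empty. The queues in $J$ then have derivatives
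$\lambda_jy-\mu_j$, where $y$ is the content of the server station. So
$y$ solves the linear equation $y'=\sum_{j\in J}(\mu_j-\lambda_jy)$.
We follow this solution until a queue in $J$ is about to become
negative, or a station outside $J$ is about to be overloaded.

\begin{alg}\label{scheme}
Start with $t_0=0$, $q(0)=\beta$ and $J_0=\{1,\ldots,k\}$. At step
$n=0,1,\ldots$ put
\[
a_n=1-\sum_{j=1}^kq_j(t_n),\qquad
\Lambda_n=\sum_{j\in J_n}\lambda_j,\qquad
c_n=\sum_{j\in J_n}(\mu_j-\lambda_ja_n).
\]
For $t\ge t_n$ define
\begin{align}
y^{(n)}(t)&=a_n+c_n\int_0^{t-t_n}\mathrm e^{-\Lambda_nu}\,\mathrm du,
\label{y}\\
x_j^{(n)}(t)&=q_j(t_n)+\int_{t_n}^t\big[\lambda_jy^{(n)}(u)-\mu_j\big]
\mathrm du,\qquad j\in J_n,\label{x}
\end{align}
and $x_j^{(n)}(t)=0$ for $j\notin J_n$. Each station has one
constraint:
\begin{equation}\label{C}
x_j^{(n)}(t)\ge0\ \text{ if }j\in J_n,\qquad
\lambda_jy^{(n)}(t)\le\mu_j\ \text{ if }j\notin J_n.
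\end{equation}
For each $j$, take the infimum of the instants $t\ge t_n$ at which its
constraint fails. Let $t_{n+1}$ be the least of these infima, and set
$q=x^{(n)}$ between $t_n$ and $t_{n+1}$.

If $t_{n+1}=\infty$, stop. Otherwise take the first station $j$ whose
infimum is $t_{n+1}$, and form $J_{n+1}$ by \emph{switching} it:
\emph{remove} it if $j\in J_n$, and \emph{restore} it if
$j\notin J_n$.
\end{alg}

Steps of length zero are allowed, so ties need no separate treatment.

\begin{prop}\label{finite}
Let $\beta\in[0,\infty)^k$, and let $k_0$ be the number of stations
with $\lambda_j<\mu_j$. Scheme \ref{scheme} stops after at most
$3k-2k_0$ switches, and $q$ is a $0$-path on $[0,\infty)$. A station
with $\lambda_j<\mu_j$ is removed at the first zero of $q_j$, which
occurs no later than $\beta_j/(\mu_j-\lambda_j)$, and is never
restored.
\end{prop}

\begin{proof}
We check by induction that, at the start of step $n$, the constraints
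\eqref{C} hold and $q_j(t_n)=0$ for $j\notin J_n$. This is clear for
$n=0$. Suppose it holds at step $n$. From \eqref{y},
\begin{equation}\label{slope}
\frac{\mathrm d}{\mathrm dt}\,y^{(n)}(t)
=c_n\mathrm e^{-\Lambda_n(t-t_n)}
=\sum_{j\in J_n}\big[\mu_j-\lambda_jy^{(n)}(t)\big],
\end{equation}
so $y^{(n)}=1-\sum_jx_j^{(n)}$. If $t_{n+1}<\infty$, then by continuity
the constraints hold on $[t_n,t_{n+1}]$, with equality at $t_{n+1}$
for the switched station $j$. There are two cases.

\smallskip
$\bullet$ If $j$ is removed, then $x_j^{(n)}$ vanishes at $t_{n+1}$
and is negative at instants arbitrarily close on the right. So its
derivative there satisfies $\lambda_ja_{n+1}-\mu_j\le0$.

$\bullet$ If $j$ is restored, then $\lambda_ja_{n+1}=\mu_j$, and
$\lambda_jy^{(n)}$ exceeds $\mu_j$ later. So $c_n>0$.

\smallskip
\noindent In both cases $q_j(t_{n+1})=0$, and the induction hypothesis
holds at step $n+1$. Moreover, the switch either deletes a nonnegative
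term from the sum in \eqref{slope} at $t=t_{n+1}$, or adds a zero term
to it. Hence
\begin{equation}\label{sign}
c_{n+1}\le c_n\mathrm e^{-\Lambda_n(t_{n+1}-t_n)}.
\end{equation}

Call step $n$ \emph{rising} if $c_n>0$. By \eqref{sign}, the rising
steps precede all the others, and we have seen that only a rising step
can end in a restoration. Once $j$ has been restored,
$\lambda_jy^{(n)}\ge\mu_j$ on $[t_n,\infty)$ at every later rising
step $n$. By \eqref{x}, such a step cannot remove $j$. So if $j$ is
removed again, the rising steps are over and it is never restored.
Each station is therefore switched at most three times. The scheme
stops, and $q$ is defined on $[0,\infty)$.

The function $q$ is continuous and nonnegative. Put
$y=1-\sum_jq_j\le1$. Inside step $n$ we have $q_j'=\lambda_jy-\mu_j$
for $j\in J_n$, whereas $q_j=0$ and $q_j'=0\ge\lambda_jy-\mu_j$ for
$j\notin J_n$. Integration shows that $q$ is a $0$-path.

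Finally, let $\lambda_j<\mu_j$. Until $j$ is removed,
$q_j'\le\lambda_j-\mu_j<0$. So it is removed at the first zero of
$q_j$, within the stated time. A restoration would require
$\mu_j=\lambda_ja_{n+1}\le\lambda_j$, which is false. The number of
switches is thus at most $k_0+3(k-k_0)$.
\end{proof}

\section{The main theorem for networks in semi-Markov environment}
\label{Main}

For each realization of the environment we define $q$ as follows. Put
$q(0)=\beta$. At time $\sigma_m$, start Scheme \ref{scheme} afresh from
$q(\sigma_m)$, with $t_0=\sigma_m$ and the rates
$\lambda_j(\mathcal E(\sigma_m))$. Call this the $m$th \emph{run}, and
let $q$ follow it up to time $\sigma_{m+1}$.

\begin{thm}\label{main}
Let the network \eqref{Q}, \eqref{A} satisfy \eqref{H}.

\smallskip
{\rm(i)} For every $l\ge1$ and $T<\infty$,
\[
\max_j\sup_{t\le\sigma_l\wedge T}
\Big|\frac{Q_{j,N}(t)}N-q_j(t)\Big|\to0
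\qquad\text{in probability as }N\to\infty.
\]
If $\sigma_l\to\infty$ almost surely, the supremum may be taken over
$[0,T]$.

\smallskip
{\rm(ii)} Suppose that $k_0$ stations are absolutely non-bottleneck in
state $\mathcal E(\sigma_m)$. The $m$th run has at most $3k-2k_0$
switches, between which it is given by \eqref{y} and \eqref{x}. Among
its switching instants are the instants
$\tau_1\le\cdots\le\tau_{k_0}<\infty$ at which these $k_0$ stations
first reach zero in that run. If $\tau_i\le\sigma_{m+1}$, the limiting
queue of the corresponding station is zero on $[\tau_i,\sigma_{m+1}]$.

\smallskip
{\rm(iii)} As long as the run has removed no absolutely bottleneck
station, its only switches are the successive removals at
$\tau_1,\tau_2,\ldots$
\end{thm}

\begin{proof}
Parts (ii) and (iii) follow at once from Proposition \ref{finite}. For
(i), take $\epsilon_N$ from Proposition \ref{noise} and put
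\[
\delta_{m,N}=\max_j\sup_{t\le\sigma_m\wedge T}|q_{j,N}(t)-q_j(t)|.
\]
Let $m<l$. On $[\sigma_m\wedge T,\sigma_{m+1}\wedge T]$ the normalized
queue-lengths form an $\epsilon_N$-path and $q$ is a $0$-path.
Proposition \ref{compare} with $\epsilon=\epsilon_N+\delta_{m,N}$
gives
\begin{equation}\label{rec}
\delta_{m+1,N}\le3\big[1+2k\lambda(\mathcal E(\sigma_m))T\big]
(\epsilon_N+\delta_{m,N}).
\end{equation}
The factor in brackets is a finite random variable that does not
depend on $N$. Since $\epsilon_N$ and $\delta_{0,N}$ tend to zero in
probability, so does $\delta_{l,N}$, by induction. If
$\sigma_l\to\infty$ almost surely, then
$\mathbb P\{\sigma_l<T\}\to0$ as $l\to\infty$, which gives the last
assertion of (i).
\end{proof}

\section{Discussion of the original formulation and two examples}
\label{Discussion}

Theorem 6.1 of \cite{A06} corresponds to $l=1$ and $m=0$ in Theorem
\ref{main}, and Theorem 5.4 there corresponds to a constant
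environment. We explain the two differences, and show that neither can
be avoided. In both examples the environment is constant.

\subsection{The speed of the formulas}
Consider a step with $a=a_n>0$ and $\Lambda_n>0$. Scheme 5.5 of
\cite{A06} is written in terms of the relative rates $a\lambda_j$. For
the queue at time $t_n+h$ it gives the value
\begin{equation}\label{old}
\begin{gathered}
q_j(t_n)+a\Big[(a\lambda_j-\mu_j)h
-a\lambda_j\int_0^hz(u)\,\mathrm du\Big],\\
z(u)=-\frac{c_n}{a\Lambda_n}\big(1-\mathrm e^{-a\Lambda_nu}\big).
\end{gathered}
\end{equation}
By \eqref{y}, $a[1-z(u)]=y^{(n)}(t_n+au)$. Hence \eqref{old} equals
$x_j^{(n)}(t_n+ah)$, whereas the true value is $x_j^{(n)}(t_n+h)$. The
printed formulas are thus ours with the elapsed time multiplied by
$a$. They agree with ours when the step starts from empty queues.
After this correction, Theorem \ref{main}(iii) is the recursion of
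\cite{A06}.

For example, let $k=1$, $\lambda_1=1$, $\mu_1=2$ and $\beta_1=\frac12$.
Theorem \ref{main} gives $q_1(t)=\frac32\mathrm e^{-t}-1$ until
$\tau_1=\log\frac32$. The initial slope $-\frac32$ is the arrival rate
$\frac12$ minus the service rate $2$, as it must be. Formula
\eqref{old} gives $\frac32\mathrm e^{-t/2}-1$, and an emptying time
twice as large.

\subsection{Bottleneck stations that are empty}
Let $k=2$ and
\[
(\lambda_1,\mu_1,\beta_1)=\big(1,2,\tfrac12\big),\qquad
(\lambda_2,\mu_2,\beta_2)=(4,3,0).
\]
Station 2 is absolutely bottleneck, but its initial arrival rate is
only $2<\mu_2$. It is removed at $t_1=0$. The content of the server
station is then $2-\frac32\mathrm e^{-t}$, which reaches $\frac34$ at
$t_2=\log\frac65$. At this instant $q_1=\frac14$ and station 2 is
restored. For small $h>0$,
\[
q_2(t_2+h)=h-\tfrac15\big(1-\mathrm e^{-5h}\big)>0.
\]
So $q_2$ vanishes on $[0,t_2]$ and is positive just afterwards. The
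scheme of \cite{A06} never restores a station. If it strikes out
station 2 at time $0$, it predicts that $q_2$ is zero for ever. If it
keeps the station, it predicts a negative queue for small $t$. Both
predictions are wrong, with or without the correction of speed.

\section{Concluding remarks}\label{Conclusion}

The proof rests on the two scalar inequalities \eqref{key} and
\eqref{sign}. The first takes the place of the reflection map and
Gronwall's inequality. The second takes the place of the existence
theorem and the division into cases. They also give more than
convergence. Proposition \ref{compare} with $\epsilon=0$ shows that
Scheme \ref{scheme} produces the only $0$-path from $\beta$, so the
order in which ties are resolved does not affect $q$. Inequality
\eqref{rec} is a pathwise error bound for finite $N$. In a constant
environment, it shows that the noise and the initial error are
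amplified at most linearly in time.

\begin{thebibliography}{99}

\bibitem{AH}\textsc{Aalen, O.O. and Hoem, J.M.} (1978). Random time
changes for multivariate counting processes. \emph{Scandinavian
Actuarial Journal}, 1978, 81--101.

\bibitem{A00}\textsc{Abramov, V.M.} (2000). A large closed queueing
network with autonomous service and bottleneck. \emph{Queueing
Systems}, 35, 23--54.

\bibitem{A06}\textsc{Abramov, V.M.} (2006). Large closed queueing
networks in semi-Markov environment and their application.
arXiv:math/0612224.

\bibitem{Bor}\textsc{Borovkov, A.A.} (1976). \emph{Stochastic
Processes in Queueing Theory}. Springer, Berlin.

\bibitem{BDLY}\textsc{Braverman, A., Dai, J.G., Liu, X. and Ying, L.}
(2019). Empty-car routing in ridesharing systems. \emph{Operations
Research}, 67, 1437--1452. arXiv:1609.07219.

\bibitem{BN}\textsc{Brown, T.C. and Nair, M.G.} (1988). A simple proof
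of the multivariate random time change theorem for point processes.
\emph{Journal of Applied Probability}, 25, 210--214.

\bibitem{KL}\textsc{Kogan, Ya. and Liptser, R.Sh.} (1993). Limit
non-stationary behavior of large closed queueing networks with
bottlenecks. \emph{Queueing Systems}, 14, 33--55.

\bibitem{Kr}\textsc{Krichagina, E.V.} (1992). Asymptotic analysis of
queueing networks. \emph{Stochastics and Stochastics Reports}, 40,
43--76.

\bibitem{Ku}\textsc{Kurtz, T.G.} (1978). Strong approximation theorems
for density dependent Markov chains. \emph{Stochastic Processes and
their Applications}, 6, 223--240.

\bibitem{Li}\textsc{Lindley, D.V.} (1952). The theory of queues with a
single server. \emph{Proceedings of the Cambridge Philosophical
Society}, 48, 277--289.

\bibitem{Lo}\textsc{Loynes, R.M.} (1962). The stability of a queue
with non-independent inter-arrival and service times.
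\emph{Proceedings of the Cambridge Philosophical Society}, 58,
497--520.

\bibitem{MMR}\textsc{Mandelbaum, A., Massey, W.A. and Reiman, M.I.}
(1998). Strong approximations for Markovian service networks.
\emph{Queueing Systems}, 30, 149--201.

\bibitem{MP}\textsc{Mandelbaum, A. and Pats, G.} (1998).
State-dependent stochastic networks. Part I: Approximations and
applications with continuous diffusion limits. \emph{Annals of Applied
Probability}, 8, 569--646.

\bibitem{W}\textsc{Walter, W.} (1970). \emph{Differential and Integral
Inequalities}. Springer, Berlin.

\end{thebibliography}
\end{document}
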